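\documentclass[a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}

\title{Kendall Functional Principal Component Analysis:\\
A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kendall functional principal component analysis rests on a theorem of Zhong,
Liu, Zhang and Li, by which the Kendall's $\tau$ function and the covariance
function have the same eigenfunctions in the same order, whatever the
distribution of the scores. In that generality the theorem is false: it fails
for a mixture of two Gaussian processes. We prove its full conclusion under
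symmetry conditions weaker than those used inside the original proof. The
ordering follows from one observation, that raising one of two equal variances
breaks the tie in its favour. The argument also leads to necessary and
sufficient conditions on the standardized scores for the conclusion to hold
under all choices of the variances.
\end{abstract}

\section{Introduction}

Principal components are the usual means of reducing functional data to a few
coordinates. Since the covariance function is sensitive to heavy tails, it is
often replaced by a more robust object, and one must then check that the
replacement has the right eigenfunctions in the right order.

Spatial signs provide such replacements. \citet{locantore} used them for
functional data. For random vectors, \citet{marden} showed that they preserve
eigenvectors under symmetry, while \citet{visuri} treated the order of the
eigenvalues and the Kendall's $\tau$ matrix. The elliptical case was studied
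further by \citet{durre} and \citet{han}. For random functions,
\citet{gervini} dealt with finitely many symmetric and exchangeable scores, and
\citet{boente14} with elliptical processes; see \citet[Section 4.1]{boente19}
for both statements. \citet{wang} considered signs of pairwise differences
under a coordinate symmetry condition. In contrast to these results,
\citet[Theorem 1]{zhong} asserted that the Kendall's $\tau$ function preserves
eigenfunctions and their order with no distributional condition. Throughout,
we refer to the arXiv version of that paper.

The aim of this paper is a simpler proof of that theorem. \emph{It cannot be
proved as stated, because it is false.} Its proof takes the standardized scores
to be independent and their pairwise differences to be identically distributed,
whereas the Karhunen--Lo\`eve expansion only makes the scores uncorrelated. What
we prove is the entire conclusion, in finite or infinite dimension, for a class
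of processes containing all those that satisfy these two additional hypotheses.

There are three contributions. First, we reduce the ordering of the eigenvalues
to a single comparison with a process in which two variances are equal. Second,
we show that the facts used in this proof are also necessary, if the conclusion
is to hold for all variances. Third, we give counterexamples to the unrestricted
theorem and to the accompanying consistency theorem. The ingredients of the short
proof are not new. Sign reversal and exchange of coordinates are the standard
devices of the works above, \citet{zhong} already replace one variance by
another, and \citet[proof of Proposition 1]{durre} use monotonicity under
rescaling to prove an injectivity result. The saving lies in how these are
combined, as Remark \ref{compare} explains.

\section{Methodology}

\subsection{Kendall's $\tau$ function}

Let $X$ be a random element of $L^2(\mathcal T)$ with $E\|X\|^2<\infty$, where
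$\mathcal T$ is a compact interval. Denote its covariance function by $\Sigma$,
and write its Karhunen--Lo\`eve expansion as
\begin{align}\label{KL}
X=\mu+\sum_k\lambda_k^{1/2}Z_k\phi_k .
\end{align}
The sum is finite or infinite, the $\lambda_k$ are positive and summable, the
$\phi_k$ are orthonormal, and the standardized scores $Z_k$ are uncorrelated with
mean zero and variance one. For an independent copy $\wt X$ with scores
$\wt Z_k$, put
\begin{align*}
W_k=Z_k-\wt Z_k,\qquad S=\frac{X-\wt X}{\|X-\wt X\|},
\end{align*}
with $S=0$ when $X=\wt X$. The Kendall's $\tau$ function is
$K(s,t)=E\{S(s)S(t)\}$. We identify kernels with their integral operators, so
that $\langle Kf,g\rangle=E\{\langle S,f\rangle\langle S,g\rangle\}$. The claim of
\citet[Theorem 1]{zhong} is that, whenever $\lambda_1>\lambda_2>\cdots$, the
eigenvalues of $K$ decrease strictly and its $k$th eigenfunction is $\phi_k$.

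\subsection{Shares of the squared distance}

Let $S_k=\langle S,\phi_k\rangle$. When $X\neq\wt X$,
\begin{align}\label{share}
S_k^2=\frac{\lambda_kW_k^2}{\sum_l\lambda_lW_l^2}
\end{align}
is the \emph{share} of the $k$th component in $\|X-\wt X\|^2$, and the shares add
up to one. Define
\begin{align*}
\lambda_k^*=E(S_k^2),
\end{align*}
which is positive because $E(W_k^2)=2$. Our method is to hold the scores fixed
and observe how the shares move when one variance is changed.

\section{Theory}

\subsection{Eigenfunctions and their order}

We use the following assumptions on $W=(W_1,W_2,\ldots)$. The results of this
section are proved in the Supplementary Material.

\begin{assumption}\label{sign}
Reversing the sign of any one coordinate does not change the law of $W$.
\end{assumption}

\begin{assumption}\label{exch}
Exchanging any two coordinates does not change the law of $(W_1^2,W_2^2,\ldots)$.
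\end{assumption}

Assumption \ref{sign} holds for independent scores, however skewed, since one can
swap $Z_k$ with $\wt Z_k$. Assumption \ref{exch} holds if in addition the $W_k$
have a common law. This is the setting of the proof in \citet{zhong}. Both
assumptions also hold for dependent scores whose joint law is invariant under
sign reversals and exchanges, as one sees by applying the same map to $Z$ and
$\wt Z$. This covers the model of \citet{gervini} and elliptical processes with
finite second moments.

\begin{theorem}\label{main}
\textup{(a)} Under Assumption \ref{sign}, $K=\sum_k\lambda_k^*\,\phi_k\otimes\phi_k$.

\noindent\textup{(b)} Under Assumption \ref{exch}, $\lambda_j>\lambda_k$ implies
$\lambda_j^*>\lambda_k^*$.

\noindent Hence, if both assumptions hold and $\lambda_1>\lambda_2>\cdots$, the
positive eigenvalues of $K$ are $\lambda_1^*>\lambda_2^*>\cdots$, and its $k$th
eigenfunction is $\phi_k$ up to sign.
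\end{theorem}

\begin{remark}\label{compare}
To obtain the ordering, \citet{zhong} form the ratio of two eigenvalues and bound
its numerator and denominator by two different models with tied variances. They
then rescale both fractions, exchange two coordinates, and compare the rescaled
remainders. One tied model is enough. If $\lambda_j$ is lowered to $\lambda_k$,
the two mean shares agree by symmetry. Restoring $\lambda_j$ increases the $j$th
share and decreases all the others. No ratio, rescaling or remainder is needed.
Part (a) is the usual sign reversal. Applied to the bounded variable $S_jS_k$, it
requires no tensor expansion and no interchange of a series with an expectation.
\end{remark}

\subsection{Necessity of conditions}

Without assumptions, $\Sigma$ determines the null space of $K$, but it does not
even approximately determine the leading eigenfunction.

\begin{proposition}\label{free}
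\textup{(a)} The operators $K$ and $\Sigma$ always have the same null space.

\noindent\textup{(b)} Let $\Sigma=\sum_k\lambda_k\phi_k\otimes\phi_k$ be given,
let $f$ be a unit vector in the span of finitely many $\phi_k$, and let
$0<\varepsilon<1$. There is a mixture $X$ of two centred Gaussian processes, with
covariance $\Sigma$ and $P(X=\wt X)=0$, such that
$\|K-f\otimes f\|\le2\varepsilon$ in operator norm.
\end{proposition}

For $f=(\phi_1+\phi_2)/\sqrt2$ and $\varepsilon=1/10$ we get
$\langle K\phi_1,\phi_2\rangle\ge3/10$, so $\phi_1$ is not an eigenfunction of
$K$. Thus the unrestricted theorem has a counterexample for every covariance
function of rank at least two.

It remains to ask how far the assumptions can be weakened. Fix the $\phi_k$ and
the law of $Z$, and let $\lambda=(\lambda_k)$ in (\ref{KL}) range over all
positive summable sequences, in any order. For a pair $j\ne k$, let $E_{jk}$ be
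expectation given the event $W_j^2+W_k^2>0$, and on this event put
$V_l=W_l/(W_j^2+W_k^2)^{1/2}$.

\begin{theorem}\label{exact}
\textup{(a)} The conclusion of Theorem \ref{main}\textup{(a)} holds for every
$\lambda$ if and only if
\begin{align*}
E_{jk}\big(V_jV_k\mid V_1^2,V_2^2,\ldots\big)=0\quad\text{for all }j\ne k.
\end{align*}
\textup{(b)} The conclusion of Theorem \ref{main}\textup{(b)} holds for every
$\lambda$ if and only if
\begin{align*}
E_{jk}\big(V_j^2-V_k^2\mid V_l^2,\ l\ne j,k\big)=0\quad\text{for all }j\ne k.
\end{align*}
\end{theorem}

Neither Proposition \ref{free} nor Theorem \ref{exact} is used in the proof of
Theorem \ref{main}.

\section{Examples}

The first two examples show that neither assumption does the work of the other.
Both have two components, with arbitrary variances $\lambda_1>\lambda_2>0$.

\begin{example}[Independence does not give the order]
Let $Z_1$ equal $2$ or $-2$ with probability $1/8$ each, and $0$ otherwise. Let
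$Z_2$ be independent of $Z_1$ and uniform on $[-\sqrt3,\sqrt3]$. Assumption
\ref{sign} holds. With probability $9/16$ we have $Z_1=\wt Z_1=0$, and then
$S_2^2=1$ almost surely. Therefore $\lambda_2^*\ge9/16>\lambda_1^*$, and the
leading eigenfunction of $K$ is $\phi_2$.
\end{example}

\begin{example}[Exchangeability does not give the eigenfunctions]
Let $Z$ be uniform on the vertices of the equilateral triangle with centre
$(0,0)$ and one vertex $(1,1)$. It has mean zero and identity covariance, and it
is exchangeable, so Assumption \ref{exch} holds. The vector $W$ is either zero or
parallel to a side. The sides have directions $\theta=15^\circ,75^\circ,135^\circ$,
each occurring with probability $2/9$. With $a=\lambda_1+\lambda_2$ and
$b=\lambda_1-\lambda_2$,
\begin{align*}
\langle K\phi_1,\phi_2\rangle
=\frac{2\sqrt{\lambda_1\lambda_2}}9\sum_\theta\frac{\sin2\theta}{a+b\cos2\theta}
=\frac{2\sqrt{\lambda_1\lambda_2}}9\Big(\frac a{a^2-3b^2/4}-\frac1a\Big)>0 .
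\end{align*}
\end{example}

The last example concerns estimation from $N$ subjects with observations
$Y_{iq}=X_i(t_{iq})+\epsilon_{iq}$, $q=1,\ldots,M$. For subjects $i\ne j$, let
$a_q=Y_{iq}-\wh X_j(t_{iq})$ and $v=M^{-1}\sum_qa_q^2$, where $\wh X_j$ is a
kernel average of the data of subject $j$ with bandwidth $h'$. \citet{zhong}
average $a_ka_l/v$ over $j$ to obtain a raw value at $(t_{ik},t_{il})$, $k\neq l$.
Their estimator $\wh K_0$ is the local linear smoother of these values with
bandwidth $h$. Their Theorem 2 asserts, with a rate, that $\wh K_0$ converges
uniformly to $K_0=|\mathcal T|K$.

\begin{example}[Measurement error stays in the denominator]\label{noise}
On $\mathcal T=[0,1]$, let $X(t)\equiv\xi$ with $\xi$ uniform on $[-1/4,1/4]$, so
that $K_0\equiv1$. Let the errors be independent fair signs $\pm1$. Take $M=N$,
and let the $t_{iq}$ be independent and uniform on the cells $((q-1)/N,q/N)$, so
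that their pooled density is one. Use uniform kernels, $h'=1/N$ and $h=N^{-1/2}$.
The times are within $O(1/N)$ of an equally spaced grid, $Mh'=1$,
$NM^2h^2/\log N\to\infty$ and $NM^2h^6/\log N\to0$, as the assumptions of that
theorem require.

Condition on the curves and the times. Each $a_q$ is bounded by $5/2$ in absolute
value, and has mean $\xi_i-\xi_j\in[-1/2,1/2]$ and variance at least one. It
involves only errors from cells $q-1,q,q+1$, so the $a_q$ are independent within
each residue class of $q$ modulo $3$. For large $N$ the windows of half-width $h$
about $1/4$ and $3/4$ are disjoint, and each contains $2\sqrt N+O(1)$ times of
every subject. Apply Hoeffding's inequality in each residue class and take a
union bound over $(i,j)$. Uniformly in $(i,j)$, we get $v\ge1-o_p(1)$, and the
mean of $a_q$ over either window is $\xi_i-\xi_j+o_p(1)$. Hence the raw values
used at $(1/4,3/4)$ are uniformly $O_p(1)$, and their average is at most
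$1/4+o_p(1)$. With the two covariates centred at this point and divided by $h$,
the normalized Gram matrix of the local linear fit tends to
$\mathrm{diag}(1,1/3,1/3)$ by Riemann sums. The intercept therefore differs from
that average by $o_p(1)$, and
\begin{align*}
\wh K_0(1/4,3/4)\le1/4+o_p(1),\qquad\text{whereas }K_0(1/4,3/4)=1 .
\end{align*}
\end{example}

\section{Conclusion and Discussion}

Pairwise differencing removes the skewness of independent scores, but it does not
remove dependence between scores or differences in their shapes. Theorem
\ref{main} recovers the intended result from one sign reversal and one tie, and
Theorem \ref{exact} identifies all score distributions for which it holds
regardless of the variances. Two questions are left open. First, for a fixed
sequence of well separated variances, the order may survive a moderate failure of
Assumption \ref{exch}, and it would be useful to quantify this. Second, our
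positive results concern the population function $K$ only. We prove no
convergence rate, and Example \ref{noise} shows that the estimator or its
assumptions must be changed before it can be consistent for $K_0$ under
measurement error.

\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
(a) For $j\ne k$, the bounded variable $S_jS_k$ is odd in $W_k$. Thus
$\langle K\phi_j,\phi_k\rangle=E(S_jS_k)=0$, while
$\langle K\phi_k,\phi_k\rangle=\lambda_k^*$. These entries determine $K$, since
$S$ lies in the closed span of the $\phi_k$.

(b) Let $T_l^2$ be the shares obtained by lowering $\lambda_j$ to $\lambda_k$,
with everything else fixed. This lowers the denominator in (\ref{share}), so
$T_l^2\ge S_l^2$ for all $l\ne j$. Both sets of shares have the same sum, so
$T_j^2\le S_j^2$. Exchanging $W_j^2$ with $W_k^2$ exchanges $T_j^2$ with $T_k^2$.
Therefore
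\begin{align}\label{chain}
\lambda_j^*\ \ge\ E(T_j^2)\ =\ E(T_k^2)\ \ge\ \lambda_k^* .
\end{align}
The last inequality is strict because $T_k^2>S_k^2$ on the event $W_jW_k\ne0$,
which has positive probability.

The final assertion is evident for independent scores, and it holds for all
scores. Indeed, if $W_jW_k=0$ almost surely, averaging over $\wt Z$ gives
$Z_jZ_k=0$, and likewise $\wt Z_j\wt Z_k=0$. Then
$W_jW_k=-(Z_j\wt Z_k+\wt Z_jZ_k)$ has second moment $2$, a contradiction.
\end{proof}

\subsection{Proofs of Proposition \ref{free} and Theorem \ref{exact}}

\begin{proof}[Proof of Proposition \ref{free}]
(a) Both operators are positive semidefinite, and each of $\langle Kf,f\rangle$
and $\langle\Sigma f,f\rangle$ vanishes exactly when
$\langle X-\wt X,f\rangle=0$ almost surely.

(b) Let $f$ lie in the span of $\phi_1,\ldots,\phi_n$ and put
$c=\min_{k\le n}\lambda_k$, so that $c\,f\otimes f\le\Sigma$. Mix, with weights
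$1-\varepsilon$ and $\varepsilon$, the centred Gaussian laws with covariances
\begin{align*}
c\,f\otimes f\qquad\text{and}\qquad
\varepsilon^{-1}\{\Sigma-(1-\varepsilon)c\,f\otimes f\}.
\end{align*}
Both operators are nonzero, positive semidefinite and of finite trace. The
mixture has covariance $\Sigma$ and no atoms. With probability
$(1-\varepsilon)^2\ge1-2\varepsilon$, both copies come from the first law and
$S\otimes S=f\otimes f$. In every case $\|S\otimes S-f\otimes f\|\le1$. Taking
expectations gives the bound.
\end{proof}

The following lemma is the familiar moment argument for the uniqueness of a
Stieltjes-type transform.

\begin{lemma}\label{unique}
Let $A$ be a bounded random variable. Let $B=(B_l)$ be a finite or countable
family of nonnegative random variables with $\sum_{l\in F}B_l=1$ for a fixed
finite set $F$. Suppose that $Q_a=\sum_la_lB_l$ is almost surely finite for each
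positive summable sequence $a$. Then $E(A/Q_a)=0$ for all such $a$ if and only if
$E(A\mid B)=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{unique}]
Since $Q_a\ge\min_{l\in F}a_l$, the variable $1/Q_a$ is a bounded function of
$B$, which gives sufficiency. Conversely, fix $a$ and put $U_l=a_lB_l/Q_a$. These
variables are nonnegative and sum to one. Replacing $a_l$ by $a_l(1-t_l)$ for
finitely many $l$, with $|t_l|<1$, gives
\begin{align*}
0=E\Big(\frac{A/Q_a}{1-\sum_lt_lU_l}\Big)
=\sum_{m\ge0}E\Big\{\frac A{Q_a}\Big(\sum_lt_lU_l\Big)^m\Big\}.
\end{align*}
This power series converges absolutely, as $\sum_l|t_l|U_l\le\max_l|t_l|<1$. Its
coefficients vanish, so $A/Q_a$ is orthogonal to every polynomial in $U$. By the
Stone--Weierstrass theorem, polynomials are dense among the square integrable
functions of $U$. Hence $E(A/Q_a\mid U)=0$. Finally,
$1/Q_a=\sum_{l\in F}U_l/a_l$ and $B_l=Q_aU_l/a_l$, so $Q_a$ and $B$ are functions
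of $U$. It follows that $E(A\mid U)=0$, and then $E(A\mid B)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
The event $W_j^2+W_k^2>0$ has positive probability, and $S_j=S_k=0$ outside it.
We may therefore work under $E_{jk}$, where $V_j^2+V_k^2=1$ and
$\sum_l\lambda_lV_l^2<\infty$ almost surely.

(a) The conclusion says that $E(S_jS_k)=0$ for all $j\ne k$. Since
\begin{align*}
S_jS_k=(\lambda_j\lambda_k)^{1/2}\frac{V_jV_k}{\sum_l\lambda_lV_l^2},
\end{align*}
the result follows from Lemma \ref{unique} with $A=V_jV_k$ and $B=(V_l^2)$.

(b) The ordering holds for every $\lambda$ if and only if ties are always
preserved, that is, $\lambda_j=\lambda_k$ implies $\lambda_j^*=\lambda_k^*$.
Indeed, preservation of ties gives the equality in (\ref{chain}), which was the
only use of Assumption \ref{exch}. For the converse, let $\lambda_j$ tend to
$\lambda_k$ from either side and use bounded convergence. Now, if
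$\lambda_j=\lambda_k=c$, then
\begin{align*}
S_j^2-S_k^2=\frac{c\,(V_j^2-V_k^2)}{c+\sum_{l\ne j,k}\lambda_lV_l^2}.
\end{align*}
Apply Lemma \ref{unique} with $A=V_j^2-V_k^2$ and with $B$ consisting of the
constant $1$ and the $V_l^2$, $l\ne j,k$.
\end{proof}

\end{document}
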